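# Fair Machine Unlearning for Every Learnable Class: Exact Data Removal at Vanishing Oracle Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Data protection law lets people withdraw their records from trained models, and the same models are often required to treat demographic groups equitably. Existing guarantees for meeting both demands without retraining rely on a convex loss and a convex proxy for fairness. We show that convexity is unnecessary. For any class of VC dimension $d$, accessed only through an empirical risk minimization (ERM) oracle, we give an algorithm that unlearns *exactly*, meets an equalized odds constraint up to $\alpha$, and has 0–1 error within $\alpha$ of the best fair mixture of hypotheses. Deleting a record takes $\tilde O(d^2/(\alpha n_c))$ oracle calls in expectation, where $n_c$ is the number of records sharing its group and label. At the usual statistical accuracy this is $\tilde O(d^{3/2}/\sqrt{n_c})$. To our knowledge, no bound of the form $\mathrm{poly}(d)/n^{\Omega(1)}$ was known at this accuracy, even without fairness. For $d$ at least logarithmic in the sample size, we prove that oracle-efficient methods need $\tilde\Omega(d/(\alpha n_c))$ calls, even for approximate unlearning. The dependence on accuracy and subgroup size is therefore optimal up to logarithms.

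## 1 INTRODUCTION

Models used in lending, hiring and medicine are fitted to personal records, and regulations such as the GDPR allow the people behind those records to have them erased. Retraining after every request complies with this right but is expensive. *Machine unlearning* looks for cheaper updates with the same outcome.

These applications also call for group fairness. Oesterling et al. (2024) posed the problem of achieving both goals together. They solved it for logistic regression with a convex pairwise penalty, using a Newton step and objective perturbation. Their removal guarantee is approximate. Their fairness guarantee compares the unlearned model with the retrained one, and does not bound the disparity of either.

Fair *learning* is understood far more generally. Given a solver for weighted classification over any class, one can learn a nearly optimal classifier subject to equalized odds itself (Agarwal et al., 2018). We ask whether fair *unlearning* is possible in the same generality. Can a black-box solver support exact removal, at full statistical accuracy, while most requests never call it?

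Training on a subsample does not achieve this. Accuracy $\alpha$ needs about $d/\alpha^2$ records, so at the optimal accuracy $\alpha\asymp\sqrt{d/n}$ a constant fraction of requests force retraining. Stability of the learner is not enough either, since deciding whether the model must change can itself require a call to the solver.

We answer the question affirmatively. Our contributions are:

- **Exact unlearning for every VC class.** After any fixed sequence of deletions and insertions, the entire state of our algorithm is distributed as after retraining. A request costs $\tilde O(d^2/(\alpha n_c))$ ERM calls in expectation (Theorem 1).
- **Direct fairness and accuracy guarantees.** These concern equalized odds and 0–1 error. They hold on every dataset, including those left by deletions concentrated in one group (Theorem 2).
- **A lower bound.** Any method trained with polynomially many calls needs $\tilde\Omega(d/(\alpha n_c))$ calls per deletion. Fairness thus makes members of small groups more expensive to forget (Theorem 3).
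- **Matching bounds for sampling oracles.** A factor $d$ separates our bounds for ERM oracles. For finite classes with a sampling oracle, the bounds match up to logarithms (Proposition 1).

## 2 RELATED WORK

**Unlearning.** Most accuracy guarantees assume a convex loss, both for approximate removal (Guo et al., 2020; Neel et al., 2021; Sekhari et al., 2021; Regehr et al., 2026) and for exact removal (Ullah et al., 2021; Ullah and Arora, 2023). Sharding applies to any learner but has no general accuracy guarantee (Bourtoule et al., 2021). Work on general classes studies memory (Ghazi et al., 2023; Cherapanamjeri et al., 2025) or a relaxed notion of removal (Lu et al., 2025). We take randomized rounding from Ginart et al. (2019). From Ullah et al. we take the idea of checking a stored training transcript by rejection sampling, which also appears in low-switching online learning (Geulen et al., 2010).

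**Fairness.** Equalized odds is due to Hardt et al. (2016). Agarwal et al. (2018) and Alabi et al. (2018) reduce fair classification to weighted classification, and Jagielski et al. (2019) give a differentially private reduction. Our outer loop is such a reduction. It uses the classical center-of-gravity method so that the number of rounds is logarithmic.

**Intersections.** Koch and Soll (2023) observe that sharding harms minority classes, and Oesterling et al. (2024) give the method described above.

The closest technical work concerns stability and privacy. Dagan and Feldman (2020) build a cover of the class from a small subsample and run the exponential mechanism (McSherry and Talwar, 2007) on it; see also Beimel et al. (2013) and Alon et al. (2019). This gives the optimal stability $\tilde O(d/(\alpha n))$, but enumerates $(1/\alpha)^{O(d)}$ hypotheses.

Neel et al. (2019), building on Kalai and Vempala (2005) and Syrgkanis et al. (2016), avoid enumeration by placing noise on a set of points that identifies the hypothesis. Block et al. (2024) use a public sample for this purpose. The noise in these methods grows polynomially with the size of that set, which here is about $d/\alpha$.

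We use the same kind of perturbation, but in stages along doubling samples, as in version-space active learning (Cohn et al., 1994). A shared noise term, borrowed from the sparse vector technique (Dwork et al., 2009), makes each stage pay only for the $\tilde O(d)$ labels it changes. Exact unlearning also requires likelihood ratios that can be computed with few calls, and Lemma 1 provides them.

## 3 PRELIMINARIES

A dataset $D$ is a list of $n$ records $z=(x,y,s)$ with features $x\in\mathcal X$, label $y\in\{0,1\}$ and group $s\in\{a,b\}$. The *cell* of a record is $c=(s,y)$. We write $D_c$ for the $n_c$ records in cell $c$, and assume that all four cells stay nonempty.

The class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has VC dimension at most $d$, where $d\ge1$. A randomized classifier is a map $Q:\mathcal X\to[0,1]$ giving the probability of predicting 1. The finite mixtures of members of $\mathcal H$ form the set $\Delta(\mathcal H)$.

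**Oracle.** An *ERM oracle* takes a list of pairs $(x_i,w_i)$ with real weights and returns some $h\in\mathcal H$ minimizing $\sum_i w_ih(x_i)$. Its answer is an arbitrary fixed function of the list. We assume exact real arithmetic and sampling.

For a fixed $g\in\mathcal H$, the indicator $\mathbf 1[h(x)\ne g(x)]$ is affine in $h(x)$. So one call can also enforce agreement with $g$ on given points, by assigning them sufficiently large weights.

**Unlearning.** A learning algorithm $A$ maps $D$ to a state, consisting of the model and everything else it stores. An update mechanism $M$ maps a state and a request to a new state, using fresh randomness.

**Definition 1 (Exact Unlearning).** The pair $(A,M)$ unlearns exactly if, whenever a request turns $D$ into $D'$ by deleting or inserting one record, applying $M$ to $A(D)$ produces a state with the law of $A(D')$.

This is the indistinguishability of Guo et al. (2020) with $\epsilon=\delta=0$, imposed on the whole state. By induction it extends to any sequence of requests. Requests may depend on the data, but not on the algorithm's random choices.

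**Fairness.** Let $r_c(Q)=n_c^{-1}\sum_{z\in D_c}Q(x)$ and $\mathrm{err}_D(Q)=n^{-1}\sum_{z\in D}|Q(x)-y|$.

**Definition 2 (Absolute Equalized Odds Difference).**
$$\mathrm{AEOD}_D(Q)=\tfrac12\sum_{y\in\{0,1\}}|r_{ay}(Q)-r_{by}(Q)|.$$

For a distribution $P$, we define $\mathrm{err}_P$ and $\mathrm{AEOD}_P$ in the same way.

## 4 FAIR UNLEARNING

Fix an accuracy $\alpha\in(0,\frac12]$, a failure probability $\beta\in(0,\frac12]$ and a permitted disparity $\gamma\in[0,1]$. Set
$$\eta=\alpha/12,\qquad J=\lceil\log_2(96/\eta)\rceil,\qquad T=\lceil9\ln(4/\eta)\rceil .$$
Tildes hide powers of $\mathcal L=\ln(n/(\alpha\beta))$.

### 4.1 A Stable Selection Rule

**Rounded Counts.** Draw $\omega$ uniformly from $[0,1]$ and let
$$m_c=\exp\big(\eta\lfloor\omega+\eta^{-1}\ln n_c\rfloor-\eta\omega\big),\qquad\text{so that}\qquad e^{-\eta}n_c\le m_c\le n_c .$$
Put $m=\sum_cm_c$ and $N=\lceil2m\rceil$, so $n\le N\le2n$. The remaining parameters depend on the data only through these rounded counts:
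$$k=\Big\lceil2d\log_2(N+1)+\log_2\frac{2(J+4)}\beta\Big\rceil,\qquad \ell=\ln\frac{2T(J+4)(N+1)}\beta,\qquad \Lambda=\frac{6Jk^2\ell}{\eta}.$$
Define $R(Q)\in\mathbb R^4$ by $R_c(Q)=m_c^{-1}\sum_{z\in D_c}Q(x)$. Then
$$0\le R_c(Q)-r_c(Q)\le2\eta. \tag{1}$$

**Anchors.** Place each record of cell $c$ in a set $U_J$ independently with probability $p_c=\min\{1,k/(\eta m_c)\}$. We call these records *anchors*. For $j=J,\dots,2$, form $U_{j-1}$ by keeping each member of $U_j$ independently with probability $1/2$. Let $U_0=\emptyset$.

**Noisy Loss Perturbation.** Let $\theta\in\mathbb R^4$ satisfy $\|\theta\|_\infty\le1$ and $\|\theta\|_1\le2$, and let $L_D(h)=\langle\theta,R(h)\rangle$. The procedure $\mathrm{Select}(\theta)$ approximately minimizes $L_D$ and writes $J$ entries to a *transcript*. Let $g_0$ be the oracle's answer to the empty list. For $j=1,\dots,J$:

1. Let $V_j$ be the set of $h\in\mathcal H$ that agree with $g_{j-1}$ on $U_{j-1}$. Let $\mathrm{flip}(h)$ be the set of records in $U_j$ on which $h$ and $g_{j-1}$ differ. Compute $k_j=\max_{h\in V_j}|\mathrm{flip}(h)|$ and set $\lambda_j=\Lambda/(1+2k_j)$.
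2. Draw independent exponential variables $\xi_0$ and $(\xi_i)_{i\in U_j}$ of rate $\lambda_j$. Compute
$$\hat h_j\in\arg\min_{h\in V_j}\Big\{L_D(h)+\sum_{i\in\mathrm{flip}(h)}(\xi_0-\xi_i)\Big\},\qquad F=\mathrm{flip}(\hat h_j). \tag{2}$$
3. Let $g_j$ be the oracle's answer on the records of $U_j$ alone, with weights $1-2\hat h_j(x)$. It agrees with $\hat h_j$ on $U_j$, and it is determined by the anchors, $g_{j-1}$ and $F$.
4. Let $u_F$ be the vector with $1/N$ in coordinate 0, $2/N$ in the coordinates of $F$, and 0 elsewhere. Write $(F,\zeta)$ to the transcript, where $\zeta=\xi-\lfloor N\xi_0\rfloor u_F$. Discard $\xi$ and $\hat h_j$.

The procedure returns $g_J$. Steps 1–3 use one oracle call each.

Hypotheses that agree on a random half of $U_j$ differ on only $\tilde O(d)$ of its members, so the perturbation in (2) is small. Step 4 stores the noise only up to integer multiples of $u_F$. Moving the noise along $u_F$ favors $F$ over every competitor, which makes the likelihood of the stored entry a geometric series.

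### 4.2 The Fair Unlearning Algorithm

**Training.** Define five affine functions of $R\in\mathbb R^4$:
$$\psi_0(R)=\sum_{s,y}(1-2y)\frac{m_{sy}}mR_{sy},\qquad \psi_i(R)=\frac12\sum_y\sigma_{i,y}(R_{ay}-R_{by})-\gamma\quad(1\le i\le4),$$
where $\sigma_1,\dots,\sigma_4$ list $\{\pm1\}^2$. The first measures error and the others express the fairness constraint. Let $\Sigma$ be the probability simplex on $\{0,\dots,4\}$.

Algorithm $A$ draws $\omega$ and the anchors. It then runs the following loop for $t=1,\dots,T$, starting from $\rho_1=-2$. The number $\rho_t$ serves as a lower bound on the optimal value of $\psi_0$.

1. Let $W_t=\{w\in\Sigma:\langle w,v_r\rangle-w_0\rho_t>7\eta\text{ for all }r<t\}$. Let $w_t$ be its centroid, or the uniform vector if $W_t$ is empty. A nonempty $W_t$ has positive volume, so $w_{t,0}>0$.
2. Let $h_t=\mathrm{Select}(\theta_t)$, where $\theta_t$ is the linear part of $\sum_iw_{t,i}\psi_i$.
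3. Add independent Laplace noise of scale $1/\Lambda$ to each coordinate of $R(h_t)$. Write the result $\tilde R_t$ to the transcript and set $v_t=(\psi_i(\tilde R_t))_{i=0}^4$.
4. Set $\rho_{t+1}=\max\{\rho_t,\ (\langle w_t,v_t\rangle-7\eta)/w_{t,0}\}$.

The model is $Q=\sum_t\mu_th_t$, where the probability vector $\mu$ minimizes
$$\max\Big\{\sum_t\mu_tv_{t,0}-\rho_{T+1},\ \max_{i\ge1}\sum_t\mu_tv_{t,i}\Big\} \tag{3}$$
under a fixed tie-breaking rule. The state consists of $D$, $\omega$, the anchor sets, the $T(J+1)$ transcript entries and the quantities they determine.

**Efficient Model Update.** Suppose a request concerns a record $z$ in cell $c$ and turns $D$ into $D'$. Mechanism $M$ acts as follows.

1. Recompute $m_c$ with the same $\omega$. If it changes, redraw the anchors, rerun the loop on $D'$ and stop.
2. For an insertion, draw the anchor memberships of $z$. For a deletion, remove them. If $z$ is or was an anchor, rerun the loop on $D'$ and stop.
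3. Otherwise let $\varepsilon=2\Lambda/m_c$ and scan the transcript in order. For each entry, draw a uniform $u\in[0,1]$.
   - If $u\le e^{-2\varepsilon}$, keep the entry without further computation.
   - Otherwise compute the ratio $p_{D'}/p_D$ of its densities given the earlier entries. Keep it if $u\le e^{-\varepsilon}p_{D'}/p_D$.
   - At the first entry not kept, resume training on $D'$ from that point and stop scanning.

All temporary values, and $z$ itself if it is being deleted, are then erased.

**Runtime Complexity.** Training makes $T(3J+1)=O(\log^2(1/\alpha))$ oracle calls, each on at most $n$ records. An update does *work* if it computes a density ratio or reruns any part of training. An update that does no work takes $O(\log^2(1/\alpha))$ arithmetic operations and reads no other record.

**Trade-off between fairness and unlearning.** In the method of Oesterling et al., fairness and unlearning compete for a shared accuracy budget. Here they interact through computation. Without a fairness constraint, every record costs $\tilde O(d^2/(\alpha n))$ calls (Appendix A.5). With the constraint, $n_c$ replaces $n$, and Theorem 3 shows that this is unavoidable. The average of $1/n_c$ over all records is $4/n$, so the bound for a uniformly random deletion keeps its unconstrained order.

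### 4.3 Theoretical Guarantees

**Guarantee on Unlearning.**

**Theorem 1 (Exact unlearning with few calls).** *For every class $\mathcal H$ and every ERM oracle, $(A,M)$ unlearns exactly. On every dataset, a request in cell $c$ causes work with probability $O(d^2\mathcal L^6/(\alpha n_c))$. Its expected number of oracle calls is*
$$O\!\left(\frac{d^2\,\mathcal L^8}{\alpha\,n_c}\right).$$

Since the state always has the law of a fresh run, these bounds apply to each request in a sequence of any length.

**Guarantee on Fairness.**

**Theorem 2 (Fairness and accuracy).** *Let $D$ be any dataset, and let $Q^*\in\Delta(\mathcal H)$ satisfy $\mathrm{AEOD}_D(Q^*)\le\gamma$. With probability at least $1-\beta$, the model $Q$ in $A(D)$ satisfies*
$$\mathrm{AEOD}_D(Q)\le\gamma+\alpha,\qquad \mathrm{err}_D(Q)\le\mathrm{err}_D(Q^*)+\alpha .$$

Such a $Q^*$ always exists if $\mathcal H$ contains a constant. By Theorem 1, the guarantee also holds for the unlearned model on the remaining data.

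**Corollary 1 (Population guarantee).** *Let $P$ give every cell probability at least $\pi/2$, and let $Q^*\in\Delta(\mathcal H)$ satisfy $\mathrm{AEOD}_P(Q^*)\le\gamma_0$. Suppose the current dataset is an i.i.d. sample of size*
$$n\ge C\,\frac{d+\ln(1/\beta)}{\pi\alpha^2},$$
*where $C$ is an absolute constant. Take $\gamma=\min\{1,\gamma_0+2\alpha\}$. With probability at least $1-2\beta$, every $n_c$ is at least $\pi n/4$ and*
$$\mathrm{AEOD}_P(Q)\le\gamma_0+5\alpha,\qquad \mathrm{err}_P(Q)\le\mathrm{err}_P(Q^*)+3\alpha .$$

For constant $\pi$, this is the optimal sample size for agnostic learning without deletions. When $n$ is of this order, Theorem 1 gives $\tilde O(d^{3/2}/\sqrt{n_c})$ calls per request.

## 5 LOWER BOUNDS

We now allow the algorithm unlimited time and memory, and let it output any randomized classifier. It learns about $\mathcal H$ only from the oracle, which returns the full truth table of each answer.

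**Theorem 3 (Deletion from subgroups).** *Let $\alpha\le1/400$, $\pi\le1/2$ and $\pi n\ge100$. Let $q\ge1$ be an integer, and suppose that $B=\lfloor(d-2)/\log_2(1000nq)\rfloor\ge1$. Suppose a pair $(A,M)$ has the following properties for every class on a finite domain with $|\mathcal H|\le2^d$, and every ERM oracle for it.*

- *(a) Training on at most $2n$ records makes at most $q$ calls.*
- *(b) Whenever $P$ gives every cell probability at least $\pi/2$ and $Q^*\in\Delta(\mathcal H)$ has $\mathrm{AEOD}_P(Q^*)=0$, training on $n$ i.i.d. records gives $\mathrm{AEOD}_P\le\alpha$ and $\mathrm{err}_P\le\mathrm{err}_P(Q^*)+\alpha$ with probability at least $0.9$.*
- *(c) After any fixed sequence of deletions, the law of the model is within total variation distance $0.1$ of that of retraining.*

*Then there are such a class, a dataset of at most $2n$ records, and a sequence of deletions from group $b$ leaving at least $\pi n/4$ records in every cell, in which some deletion calls the oracle with probability at least*
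$$\frac{B}{200\,\alpha\pi n}=\Omega\!\left(\frac{d}{\alpha\,n_c\log(nq)}\right).$$

The proof hides a useful hypothesis by adding a few records that cancel its advantage. Once those records are deleted, the model must use a hypothesis that training had no reason to find.

A stronger oracle removes the remaining factor $d$. For a finite class, a *sampling oracle* returns $h$ with probability proportional to $\exp(-\sum_iw_ih(x_i))$.

**Proposition 1 (Matching bounds for sampling oracles).** *With a sampling oracle and $|\mathcal H|\ge2$, a variant of $(A,M)$ satisfies Theorems 1 and 2 with $\ln|\mathcal H|$ in place of $d^2$. Theorem 3 holds unchanged for this oracle.*

## 6 CONCLUSION

Exact unlearning, equalized odds and the optimal statistical rate can be achieved together for every VC class, using a vanishing number of ERM calls per request. The cost of a request is inversely proportional to the size of the requester's cell, and this dependence is necessary.

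We have not determined the optimal dependence on $d$ for ERM oracles. At the optimal accuracy, our bound beats retraining only when $n_c$ exceeds $d^3$ by polylogarithmic factors. Our proofs also require an exact oracle and requests that do not depend on earlier models. Heuristic solvers, adaptive requests (Gupta et al., 2021) and multicalibration are natural next steps.

## A APPENDIX

### A.1 Proof of Theorem 1

We use two lemmas. The first bounds and computes the density ratios, and the second justifies the scan.

**Lemma 1 (Bounded, computable ratios).** *Let $D$ and $D'$ differ in one non-anchor record of cell $c$, and have the same rounded counts and anchor sets. Given any earlier entries, the densities of the next transcript entry satisfy*
$$e^{-\varepsilon}\le p_{D'}/p_D\le e^{\varepsilon},\qquad\varepsilon=2\Lambda/m_c .$$
*For an entry drawn from $p_D$, the ratio can almost surely be computed exactly, with $O(\log n)$ oracle calls in expectation.*

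*Proof.* Consider first an entry $\tilde R_t$. The hypothesis $h_t$ is determined by the anchors and the earlier entries. Only coordinate $c$ of $R(h_t)$ changes, by at most $1/m_c$. The log-ratio of the Laplace densities is therefore at most $\Lambda/m_c$ in absolute value. One pass over the data computes it.

Now consider an entry $(F,\zeta)$ from stage $j$. The objects $\theta$, $V_j$, $\mathrm{flip}$ and $\lambda=\lambda_j$ are the same for both datasets. For each attainable flip set $F$, let
$$\Phi_D(F;\xi)=\min\{L_D(h):h\in V_j,\ \mathrm{flip}(h)=F\}+\sum_{i\in F}(\xi_0-\xi_i).$$
Call $\Phi_D(F';\xi)-\Phi_D(F;\xi)$ the *lead* of $F$ over $F'\ne F$. Say that $F$ *wins* at $\xi$ if $\xi\ge0$ and all its leads are positive. Two facts hold.

(i) Adding $u_F$ to $\xi$ increases the lead of $F$ over $F'$ by
$$\frac{|F'|-2|F\cap F'|}N-\frac{|F|-2|F|}N=\frac{|F\triangle F'|}N\ge\frac1N .$$

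(ii) Replacing $D$ by $D'$ changes each lead by at most $1/m_c$. Indeed, $L_D(h)-L_{D'}(h)=\pm\theta_ch(x)/m_c$ lies in an interval of length at most $1/m_c$ that does not depend on $h$.

Let $\tau_D$ be the least integer $t\ge0$ such that $F$ wins at $\zeta+tu_F$, with $\tau_D=\infty$ if there is none. By (i) and $u_F\ge0$, the winning integers are exactly those $t\ge\tau_D$. By (i) and (ii), $\tau_D$ and $\tau_{D'}$ are either both infinite or satisfy
$$|\tau_D-\tau_{D'}|\le\lceil N/m_c\rceil\le2N/m_c. \tag{4}$$

The vectors $\zeta$ for which some lead vanishes at some $\zeta+tu_F$, under $D$ or $D'$, lie in countably many hyperplanes. We may ignore them.

The stage writes $(F,\zeta)$ exactly when $\xi=\zeta+tu_F$ for an integer $t\ge\tau_D$. Use counting measure on $F$ and Lebesgue measure on $\zeta\in[0,1/N)\times\mathbb R^{U_j}$. The density of the entry is then
$$p_D(F,\zeta)=\lambda^{|U_j|+1}e^{-\lambda\langle\mathbf 1,\zeta\rangle}\sum_{t\ge\tau_D}e^{-\lambda t(1+2|F|)/N}.$$
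The two densities thus have the same support, and on it
$$\frac{p_{D'}(F,\zeta)}{p_D(F,\zeta)}=\exp\Big(\frac{\lambda(1+2|F|)}N(\tau_D-\tau_{D'})\Big). \tag{5}$$
Since $|F|\le k_j$, we have $\lambda(1+2|F|)\le\Lambda$. Together with (4), this proves the bound.

One call of the form (2) decides whether $F$ wins at $\zeta+tu_F$. Doubling and bisection find each threshold $\tau$ with $O(\log(2+\tau))$ calls, and (5) then gives the ratio. For an entry drawn from $p_D$, we have $\tau_D\le N\xi_0$ and $\mathbb E\xi_0=1/\lambda\le2n+1$. Also $\tau_{D'}\le\tau_D+4N$ by (4). Jensen's inequality bounds the expected number of calls by $O(\log n)$. ∎

**Lemma 2 (Sequential rejection).** *Let $\mathsf P$ and $\mathsf P'$ be laws on sequences of the same finite length, with conditional densities $p_i$ and $p_i'$. Suppose acceptance probabilities $a_i\in[0,1]$ satisfy $a_ip_i=\kappa_ip'_i$, where $\kappa_i$ depends only on earlier entries. Draw a sequence from $\mathsf P$ and accept its entries in order with probabilities $a_i$. At the first rejection, redraw that entry and all later ones from $\mathsf P'$, given the accepted prefix. The result has law $\mathsf P'$.*

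*Proof.* We use induction on the length, the empty case being trivial. The first entry is accepted with sub-density $\kappa_1p_1'$. Given acceptance and its value, the remaining entries follow the conditional law under $\mathsf P$. By induction, the procedure converts this to the conditional law under $\mathsf P'$. This branch therefore contributes $\kappa_1\mathsf P'$. The other branch has probability $1-\kappa_1$ and outputs a fresh sample from $\mathsf P'$. ∎

**Proof of Theorem 1.** Condition on $\omega$, which determines whether $m_c$ changes. If it does, step 1 generates the rest of the state exactly as $A(D')$ would.

If it does not, all parameters are unchanged. Anchor memberships are independent across records, so after step 2 they have the correct law for $D'$. Condition also on all memberships, including those of $z$. If $z$ is or was an anchor, the transcript is generated afresh. Otherwise Lemma 1 gives
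$$a_i:=e^{-\varepsilon}p_{D'}/p_D\in[e^{-2\varepsilon},1].$$
Hence step 3 keeps entry $i$ with probability exactly $a_i$, and Lemma 2 applies. In both cases the transcript has the law of a fresh run on $D'$ with the current anchors. This proves exactness.

Work has three possible causes.

- The rounded count changes with probability at most $\eta^{-1}|\ln n_c-\ln n_c'|\le2/(\eta n_c)$, where $n'_c$ is the new cell size.
- Given $\omega$, the record is an anchor with probability at most $2k/(\eta n_c)$.
- Given $\omega$, each of the $T(J+1)$ uniform variables exceeds $e^{-2\varepsilon}$ with probability at most $2\varepsilon\le8\Lambda/n_c$.

We have $T,J,\ell=O(\mathcal L)$ and $k=O(d\mathcal L)$, so $\Lambda=O(d^2\mathcal L^4/\alpha)$. The probabilities sum to $O(d^2\mathcal L^6/(\alpha n_c))$.

An update reruns training at most once, at a cost of $O(\mathcal L^2)$ calls. The uniform variables are independent of the transcript. By Lemma 1, each entry therefore contributes $O(\varepsilon\log n)$ expected calls for computing its ratio. Summing gives the stated bound. ∎

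### A.2 Proof of Theorem 2

**Lemma 3 (Anchors).** *Given $\omega$, the following hold with probability at least $1-\beta/2$.*

1. *For every $j\le J$, hypotheses that agree on $U_{j-1}$ differ on at most $k$ records of $U_j$.*
2. *For every cell $c$, hypotheses that agree on $U_J$ differ on at most $\eta m_c$ records of $D_c$.*

*Proof.* By the Sauer–Shelah lemma, $\mathcal H$ induces at most $(N+1)^{2d}$ pairs of labelings of $D$.

For $j=1$, we have $\mathbb E|U_1|\le2^{1-J}\cdot8k/\eta\le k/6$. The Chernoff bound gives $\Pr(|U_1|\ge k)\le(e/6)^k\le2^{-k}$.

For $j\ge2$, condition on $U_j$. A pair that differs on more than $k$ of its records agrees on $U_{j-1}$ with probability at most $2^{-k}$.

A pair that differs on more than $\eta m_c$ records of $D_c$ agrees on $U_J$ with probability at most $(1-p_c)^{\eta m_c}\le e^{-k}$.

The total failure probability is at most $(J+4)(N+1)^{2d}2^{-k}\le\beta/2$. ∎

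Write each noise variable as its scale times a standard exponential or Laplace variable. There are at most $T(J+4)(N+1)$ of these. With probability at least $1-\beta/2$, all have absolute value at most $\ell$. Let $\mathcal E$ be the event that this holds together with the conclusions of Lemma 3. Then $\Pr(\mathcal E)\ge1-\beta$.

**Lemma 4 (Selection error).** *On $\mathcal E$, every run of $\mathrm{Select}$ returns $g_J$ with $L_D(g_J)\le\min_{\mathcal H}L_D+3\eta$.*

*Proof.* Lemma 3 gives $k_j\le k$. Hence $|\xi_0-\xi_i|\le(1+2k)\ell/\Lambda$, and the perturbation in (2) has absolute value at most $3k^2\ell/\Lambda$ throughout $V_j$. It follows that
$$L_D(\hat h_j)\le\min_{V_j}L_D+6k^2\ell/\Lambda=\min_{V_j}L_D+\eta/J .$$
Since $V_1=\mathcal H$ and $\hat h_j\in V_{j+1}$ for $j<J$, induction gives $L_D(\hat h_J)\le\min_{\mathcal H}L_D+\eta$. Finally, $g_J$ and $\hat h_J$ agree on $U_J$. By Lemma 3 their losses differ by at most $\|\theta\|_1\eta\le2\eta$. ∎

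**Proof of Theorem 2.** Assume $\mathcal E$, and write $\psi_i(Q)$ for $\psi_i(R(Q))$. The definitions and (1) give, for every $Q$,
$$\mathrm{err}_D(Q)-\mathrm{err}_D(Q^*)=\frac mn\big(\psi_0(Q)-\psi_0(Q^*)\big),\qquad\Big|\max_{i\ge1}\psi_i(Q)-\big(\mathrm{AEOD}_D(Q)-\gamma\big)\Big|\le2\eta. \tag{6}$$
The linear part of each $\psi_i$ has $\ell_\infty$ norm at most 1 and $\ell_1$ norm at most 2, so each $\theta_t$ is a valid input to Select. The Laplace errors are at most $\ell/\Lambda\le\eta$, and therefore
$$|v_{t,i}-\psi_i(h_t)|\le2\eta. \tag{7}$$

*The lower bounds $\rho_t$ are valid.* Let $\rho^*=\psi_0(Q^*)$, which lies in $[-1.1,1.1]$. By (7), Lemma 4 and (6),
$$\langle w_t,v_t\rangle\le\sum_iw_{t,i}\psi_i(h_t)+2\eta\le\sum_iw_{t,i}\psi_i(Q^*)+5\eta\le w_{t,0}\rho^*+7\eta .$$
Hence $\rho_t\le\rho^*$ for every $t$.

*The sets $W_t$ shrink.* Since $\rho_t$ is nondecreasing, $W_{t+1}\subseteq W_t$. The definition of $\rho_{t+1}$ ensures that $w_t\notin W_{t+1}$. By the theorem of Grünbaum (1960), a convex subset of a convex body that misses its centroid has at most a $1-1/e$ fraction of its volume. Thus
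$$\mathrm{vol}(W_{T+1})\le(1-1/e)^T\,\mathrm{vol}(\Sigma)<(\eta/4)^4\,\mathrm{vol}(\Sigma). \tag{8}$$

*The mixture is good.* Let $f(w)=\min_t\langle w,v_t\rangle-w_0\rho_{T+1}$. This function is concave. It is at least $-3$ on $\Sigma$, by (7), $R_c\in[0,1.1]$ and $\rho_{T+1}\le1.1$.

Suppose that $f(w^\circ)\ge8\eta$ for some $w^\circ\in\Sigma$. With $\delta=\eta/4$, every $w\in\Sigma$ satisfies
$$f\big((1-\delta)w^\circ+\delta w\big)\ge8\eta-\delta(8\eta+3)>7\eta .$$
Then $W_{T+1}$ contains a copy of the four-dimensional simplex $\Sigma$ scaled by $\delta$, contradicting (8). So $\max_\Sigma f<8\eta$.

By the minimax theorem, $\max_\Sigma f$ equals the minimum of (3). Using (7), the output satisfies $\psi_0(Q)\le\rho^*+10\eta$ and $\psi_i(Q)\le10\eta$ for $i\ge1$. Both claims now follow from (6), $m\le n$ and $\alpha=12\eta$. ∎

**Proof of Corollary 1.** For a class of VC dimension $d$, a sample of size $O((d+\ln(1/\beta))/\alpha^2)$ estimates all means and all errors within $\alpha$, with probability $1-\beta$ (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). Apply a Chernoff bound to the cell sizes. Then apply this result to the whole sample, and to each cell given its size.

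For large enough $C$, with probability $1-\beta$, every $n_c$ is at least $\pi n/4$ and all errors and cell rates are estimated within $\alpha$. By linearity the same holds on $\Delta(\mathcal H)$, and AEOD is estimated within $2\alpha$. Thus $\mathrm{AEOD}_D(Q^*)\le\gamma$. Apply Theorem 2 and transfer its conclusions back to $P$. ∎

### A.3 Proof of Theorem 3

**The instance.** Let $K=1000nq$ and $\Gamma=1000n$. The domain consists of two points $x^0,x^1$ and $B$ *blocks*, where block $j$ is $\{j\}\times[\Gamma]\times\{0,1\}$. Draw independent uniform tables $\phi_{j,v}\in\{0,1\}^\Gamma$ for $j\in[B]$ and $v\in[K]$.

A hypothesis labels $x^0$ and $x^1$ freely. In each block $j$ it chooses an index $v$ and labels $(j,i,o)$ by $\phi_{j,v}(i)\oplus o$. Thus $|\mathcal H|\le4K^B\le2^d$. The oracle optimizes each block, and each of $x^0,x^1$, separately, with fixed tie-breaking.

Draw independent uniform indices $v^*_j\in[K]$, and let $f^*$ be the labeling of the blocks that they select. Define $P$ as follows.

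- With probability $1-\pi$, the group is $a$, the label $y$ is uniform, and $x=x^y$.
- With probability $\pi$, the group is $b$, the point $x$ is uniform over the blocks, and $y=f^*(x)$ with probability $\frac12+10\alpha$.

Labels are balanced in both groups, so every cell has probability at least $\pi/2$. Let $Q^*$ follow $f^*$ on the blocks, and label $x^0,x^1$ correctly with probability $\frac12+10\alpha$. Then $\mathrm{AEOD}_P(Q^*)=0$ and $\mathrm{err}_P(Q^*)=\frac12-10\alpha$.

**Retraining learns $f^*$.** Let $\mathrm{dis}_j(Q)$ be the mean of $|Q-f^*|$ on block $j$. Since labels are balanced, the errors of any $Q$ on the two groups differ by at most $\mathrm{AEOD}_P(Q)$. Its error on group $b$ therefore satisfies
$$\tfrac12-10\alpha+\frac{20\alpha}B\sum_j\mathrm{dis}_j(Q)\le\mathrm{err}_P(Q)+\mathrm{AEOD}_P(Q).$$
Let $Q^{\rm re}$ be trained on $n$ samples from $P$. By (b), the average of $\mathrm{dis}_j(Q^{\rm re})$ over blocks is at most $0.1$ with probability at least $0.9$. We can therefore fix a block $j$ with
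$$\mathbb E\,\mathrm{dis}_j(Q^{\rm re})\le0.2, \tag{9}$$
where the expectation includes the random instance.

**Hiding block $j$.** Let $\nu$ be uniform on the records $(x,1-f^*(x),b)$ with $x$ in block $j$. Put
$$\kappa=20\alpha\pi/B\le1/40,\qquad P^+=\frac{P+\kappa\nu}{1+\kappa}.$$
At each point of block $j$, the measure $P+\kappa\nu$ gives both labels mass $(\frac12+10\alpha)\pi/(2B\Gamma)$. So $P^+$ does not depend on the tables or the index of block $j$.

Draw records from $P^+$, *marking* those that come from $\nu$. Train on the shortest prefix containing $n$ unmarked records. Then delete its marked records in order, obtaining a model $Q^-$. The remaining dataset has law $P^n$, and the expected number of deletions is $\kappa n$.

Let $G$ be the event that there are at most $n$ deletions and each cell retains at least $\pi n/4$ records. The Markov and Chernoff inequalities give
$$\Pr(G^c)\le\kappa+4e^{-\pi n/16}\le0.05 .$$
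By (c) and (9),
$$\mathbb E[\mathrm{dis}_j(Q^-)\mathbf 1_G]\le0.3. \tag{10}$$

**Without further calls, block $j$ stays unknown.** Define three random objects.

- $\mathcal W$ consists of the tables and indices of the other blocks, the first $2n$ draws without their marks, and all random coins of the algorithm and oracle.
- $\mathcal T$ lists the block-$j$ table of every oracle answer when training is run on each prefix of length $n,\dots,2n$. After padding, it has $(n+1)q\Gamma$ bits.
- $\mathcal M$ consists of the first $2n$ marks.

The object $\mathcal W$ is independent of the tables and index of block $j$. The list $\mathcal T$ is a function of $\mathcal W$ and these tables. Hence $v_j^*$ is independent of $(\mathcal W,\mathcal T,\phi_{j,1},\dots,\phi_{j,K})$. Write $\phi=\phi_{j,v_j^*}$ and measure information in bits. Because the tables are independent,
$$I(\phi;\mathcal W,\mathcal T,v_j^*)=\frac1K\sum_vI(\phi_{j,v};\mathcal W,\mathcal T)\le\frac1KI(\phi_{j,1},\dots,\phi_{j,K};\mathcal T\mid\mathcal W)\le\frac{(n+1)q\Gamma}K .$$
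The marks add at most $2n$ bits, so
$$I(\phi;\mathcal W,\mathcal T,\mathcal M)\le0.004\,\Gamma .$$

Let $\mathcal C$ be the event that some deletion calls the oracle. Let $\hat Q=Q^-$ on $G\setminus\mathcal C$, and $\hat Q\equiv\frac12$ otherwise. The oracle treats blocks separately, so $(\mathcal W,\mathcal T)$ determines all the training runs. Hence $\hat Q$ is a function of $(\mathcal W,\mathcal T,\mathcal M)$.

To guess the bit $\phi(i)$, draw a uniform $o$, sample a prediction from $\hat Q$ at $(j,i,o)$, and add $o$ modulo 2. The average error probability of these guesses is $\bar e=\mathbb E\,\mathrm{dis}_j(\hat Q)$. The bits of $\phi$ are independent and uniform. Fano's inequality and concavity of the binary entropy $H_2$ therefore give $1-H_2(\bar e)\le0.004$. Since $1-H_2(0.45)>0.007$, we have $\bar e\ge0.45$.

**Conclusion.** Combining this with (10),
$$0.45\le0.3+\Pr(G\cap\mathcal C)+\Pr(G^c),$$
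so $\Pr(G\cap\mathcal C)\ge0.1$.

There are finitely many instances and deletion sequences consistent with $G$. Let $\bar p$ be the largest probability, over these, that a single deletion calls the oracle. A union bound gives $\Pr(G\cap\mathcal C)\le\bar p\,\kappa n$. Hence
$$\bar p\ge\frac{0.1}{\kappa n}=\frac B{200\alpha\pi n}.$$
The second form of the bound follows from $n_c\ge\pi n/4$. ∎

### A.4 Proof of Proposition 1

Use no anchors, and set $\Lambda=\eta^{-1}\ln(10T|\mathcal H|/\beta)$. Replace Select by the exponential mechanism: one call draws $h$ with probability proportional to $e^{-\Lambda L_D(h)}$, and $h$ is written to the transcript.

Each selection is suboptimal by more than $\eta$ with probability at most $|\mathcal H|e^{-\Lambda\eta}$. Each Laplace error exceeds $\eta$ with probability $e^{-\Lambda\eta}$. These probabilities sum to less than $\beta$, so the proof of Theorem 2 applies.

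In the update, keep an entry $h$ with probability
$$\exp\big(\Lambda(L_D(h)-L_{D'}(h))-\Lambda/m_c\big)\in[e^{-2\Lambda/m_c},1].$$
This is proportional to $p_{D'}(h)/p_D(h)$, with a factor depending only on earlier entries. Treat the Laplace entries as before. Lemma 2 gives exactness. Work occurs with probability $O(T\Lambda/n_c)$ and costs at most $T$ calls, which proves the upper bound.

The class in Appendix A.3 is a product, so the sampling oracle also treats blocks separately. Its coins are included in $\mathcal W$, and the lower bound goes through unchanged. ∎

### A.5 Other definitions of group fairness

The proofs use only four properties of the constraints $\psi_1,\dots,\psi_4$:

- They depend on the data only through the rounded counts.
- Their linear parts have $\ell_\infty$ norm at most 1 and $\ell_1$ norm at most 2.
- They are at least $-2.1$ at every $R(Q)$.
- Their maximum estimates the constraint violation within $2\eta$.

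For equality of opportunity, use $\pm(R_{a1}-R_{b1})-\gamma$. For demographic parity, use $\pm(\bar R_a-\bar R_b)-\gamma$, where
$$\bar R_s=\frac{m_{s0}R_{s0}+m_{s1}R_{s1}}{m_{s0}+m_{s1}}.$$
In each case, list both functions twice. All four properties hold, so Theorems 1 and 2 apply.

With no fairness constraint, treat all records as one cell and run Select once on $L_D(h)=m^{-1}\sum_{z\in D}(1-2y)h(x)$. Lemmas 1 and 4 use only bounds on the magnitudes of the record weights. They give exact unlearning with excess error at most $\alpha$, with probability $1-\beta$, at $\tilde O(d^2/(\alpha n))$ expected calls for every request.
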